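# Robust Equilibria of General-Sum Markov Games with State Perturbation Adversaries on Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent reinforcement learning (MARL), agents may have to act on observations that an attacker has altered. He et al. (2023) model this as a Markov game with state perturbation adversaries (MG-SPA). They state that a robust equilibrium (RE) exists when all spaces are finite and the agents share one reward. Later work showed that an equilibrium cannot be required at all initial states at once, and the existence results that replaced the statement concern finite games with one agent or one reward. We prove an existence theorem for general-sum games with continuous states and actions. For a given initial distribution and every $\delta>0$, a $\delta$-RE exists in finite mixtures of stationary Markov policies, and likewise in history-dependent policies. The theorem covers every finite MG-SPA. It also covers noiseless perturbations within a norm ball of $\mathbb R^d$ when the states have densities. The proof constructs a quantizer of observations whose rounding errors no adversary can exploit, whatever policies the agents use. Counterexamples show that the initial distribution, the mixing, the tolerance $\delta$ and our geometric assumption cannot be removed.

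## 1 Introduction

Policies for robots and vehicles act on measured positions and velocities. These quantities are continuous, and an attacker who shifts them slightly can change what an agent does. When several agents interact, each with its own goal, a first question is whether the agents and their attackers have an equilibrium at all.

He et al. (2023) pose this question for the MG-SPA, in which each agent is paired with an adversary that sees the true state and reports a nearby one. Their main theorem asserts that an RE exists when all spaces are finite, the perturbation functions are bijective and all agents have the same reward. They leave continuous spaces and heterogeneous agents for future work, and they caution that discretization may be unreliable under attack.

A small example shows the difficulty. Let the true state be $0$ and the perturbation radius be $1$, and suppose that the agent rounds its observation to a grid containing $1.01$. In the discretized game the adversary cannot reach that grid point. In the real game it reports $1$, and the rounding may carry the report to $1.01$. Equilibrium policies need not be continuous, so the agent's behavior there can be unrelated to its behavior at every reachable grid point. Refining the grid does not remove this effect. We show that it can be confined to a set of states of small probability, uniformly over all policies.

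**Contributions:** First, we prove that approximate robust equilibria exist without finite spaces and without a common reward, both in mixed Markov policies (Theorem 4.7) and in history-dependent policies (Theorem 4.9). The agents may have different perturbation radii, and the model need only be measurable in the state. To our knowledge, these are the first existence theorems for general-sum MG-SPAs on continuous spaces. Second, we show that the conclusion cannot be strengthened in four natural ways (Theorem 5.1). In particular, the statewise claim of He et al. fails under their own assumptions, so a correct extension has to change the equilibrium condition.

**Organization:** Sections 2 and 3 cover related work and standard tools. Section 4 presents the model and the existence theorems, and Section 5 presents the counterexamples. Sections 6 and 7 discuss the results and conclude. Full proofs are in the appendix.

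## 2 Related work

**Robust Reinforcement Learning:** Zhang et al. (2020) introduced state-adversarial Markov decision processes and showed that no Markov policy need be optimal at all initial states. Kaplowitz et al. (2026) proved the same for history-dependent policies. For one agent, finite spaces and a fixed initial distribution, they also proved that an equilibrium exists and gave an approximation algorithm. Pydi and Jog (2021) and Meunier et al. (2021) proved minimax theorems on continuous spaces for adversarial classification, which is a one-step zero-sum problem.

**Robust Multi-Agent Reinforcement Learning:** We use the model of He et al. (2023). The closest other work is Han et al. (2024). They showed that a statewise robust Nash equilibrium need not exist, and that a maximin team policy exists in finite common-reward games with a fixed initial distribution. Theorem 5.1(1) is a simple version of their negative result, which we include because it satisfies every assumption of He et al.

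**Game Theory and MARL:** Nowak (1985) and Saldi et al. (2024) obtain approximate equilibria of Markov games with uncountably many states when the state is observed. Myerson and Reny (2020) treat finite-horizon games with perfect recall and continuous signals. Their existence theorem for regular projective games uses continuous payoffs and history-independent action sets, whereas our adversaries face a hard constraint that moves with the state. Under general information structures, approximate equilibria can fail to exist even in one step (Simon and Tomkowicz, 2018).

Our proof borrows the $L^1$ approximation of Nowak (1985), the change of measure of Witsenhausen (1988) and Maurey's sampling argument (Pisier, 1981). That level sets of Euclidean distance functions are null goes back to Erdős (1945), and Frank (2024) uses a form of this fact in adversarial classification. The new steps are Proposition 4.6 and the two rounding arguments built on it.

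## 3 Preliminary

**Markov game.** There are $N$ agents, a state space $S$, a joint action space $A=\prod_i A^i$, rewards $r^i$, a transition kernel $p$ and a discount factor $\gamma\in[0,1)$. The first state has distribution $\mu$.

**Nash equilibrium.** Every finite game has a mixed Nash equilibrium (Nash, 1951). So does every game with finitely many players, compact metric strategy spaces and continuous payoffs (Glicksberg, 1952).

**Measure and topology.** We use three standard facts.

- Projections of Borel subsets of products of Polish spaces are universally measurable (Kechris, 1995).
- The nonempty compact subsets of a compact metric space form a compact space in the Hausdorff metric (Kechris, 1995).
- A Borel measure $\mathrm{vol}$ is *doubling* if, for some constant $C$, all balls satisfy $0<\mathrm{vol}(B(s,2t))\le C\,\mathrm{vol}(B(s,t))<\infty$. For such a measure, almost every point of a Borel set is a density point of that set (Heinonen, 2001, Theorem 1.8).

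## 4 Methodology

We first define the game and its equilibria. We then give the assumptions, two propositions and the main theorem, and finally turn to history-dependent policies.

### 4.1 Markov Game with State Perturbation Adversaries on a Metric Space

Let $(S,\mathrm{dist})$ be a metric space whose closed balls are compact, and let each $A^i$ be a compact metric space. Adversary $\tilde i$ has a radius $\epsilon^i\ge0$, and we put
$$\mathcal B^i(s)=\{b\in S:\mathrm{dist}(s,b)\le\epsilon^i\},\qquad C(s)=A\times\prod_i\mathcal B^i(s).$$

At step $t$, each adversary $\tilde i$ sees $s_t$ and chooses a *report* $b^i_t\in\mathcal B^i(s_t)$. Each agent $i$ sees its own report and chooses $a^i_t$. Agent $i$ receives $r^i(s_t,a_t,b_t)$, its adversary receives the negative of this, and $s_{t+1}\sim p(\cdot\mid s_t,a_t,b_t)$. We identify an adversary's action with the perturbed state it produces, as the bijection assumption of He et al. permits.

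**Definition 4.1 (Policies).** A *Markov policy* is a Borel kernel $\pi^i(\cdot\mid b^i)$ for an agent, or a Borel kernel $\rho^i(\cdot\mid s)$ supported on $\mathcal B^i(s)$ for an adversary. The same kernel is used at every step. In a *mixed Markov policy*, the player draws a private seed once, before play, and follows a Markov policy that depends measurably on the seed. All players randomize independently.

For a joint policy $d$, let
$$J^i(d)=\mathbb E\Big[\sum_{t\ge1}\gamma^{t-1}r^i(s_t,a_t,b_t)\Big],\qquad s_1\sim\mu .$$
We write $d[\pi^i]$, $d[\rho^i]$ and $d[\pi^i,\rho^i]$ for $d$ with the indicated policies substituted.

**Definition 4.2 (Robust equilibrium).** Fix a class of policies and $\delta\ge0$. A joint policy $d_*$ in the class is a *$\delta$-RE* if, for all $i$ and all $\pi^i,\rho^i$ in the class,
$$J^i(d_*[\pi^i])-\delta\ \le\ J^i(d_*)\ \le\ J^i(d_*[\rho^i])+\delta. \tag{1}$$

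He et al. require one joint policy to satisfy (1) with $\delta=0$ from every initial state. We call this the *statewise* condition.

### 4.2 Theoretical Analysis

**Assumption 4.3.**

1. The rewards and the kernel $p$ are Borel, and $|r^i|\le M$.
2. For each $s$, the maps $r^i(s,\cdot)$ and $p(\cdot\mid s,\cdot)$ are continuous on $C(s)$, the latter in total variation.
3. There is a probability measure $\nu$ such that $\mu$ and all $p(\cdot\mid s,a,b)$ are absolutely continuous with respect to $\nu$.
4. The non-atomic part $\nu_c$ of $\nu$ satisfies $\nu_c\{s:\mathrm{dist}(s,E)=\epsilon^i\}=0$ for every $i$ and every nonempty compact $E\subseteq S$.

Items 1–3 are the usual conditions for approximating fully observed games. Item 4 is geometric, and it holds in the standard settings.

**Proposition 4.4 (Sufficient conditions).** *Assumption 4.3(4) holds in each of the following cases.*

*(a) The measure $\nu$ is purely atomic, for example when $S$ is finite.*

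*(b) The space $S$ is a closed subset of a geodesic metric space with a doubling measure $\mathrm{vol}$, all $\epsilon^i$ are positive, and $\nu_c\ll\mathrm{vol}$. This includes $\mathbb R^d$ with any norm and Lebesgue measure.*

The next definition describes the quantizers we need. A color stands for one way in which an agent may respond to a report.

**Definition 4.5 (Stable quantizer).** A *quantizer* is a Borel map $\varphi:S\to S$ that has finite range $F$ and fixes each point of $F$. It is *$(m,\eta)$-stable* if the following holds for every $i$ and every coloring $c$ of $F$ with at most $m$ colors. For all $s$ outside a Borel set of $\nu$-measure at most $\eta$,
$$c\big(\varphi(\mathcal B^i(s))\big)=c\big(F\cap\mathcal B^i(s)\big). \tag{2}$$

Thus rounding rarely gives an adversary access to a color that it could not reach by reporting a feasible grid point. The quantizer is chosen before the coloring.

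**Proposition 4.6 (Existence of stable quantizers).** *Suppose Assumption 4.3(4) holds. For every $m\ge1$, every $\eta>0$ and every Borel map $\zeta$ on $S$ with finite range, there is an $(m,\eta)$-stable quantizer $\varphi$ with $\zeta\circ\varphi=\zeta$.*

Both propositions are proved in Appendix A.2.

**Theorem 4.7.** *Suppose Assumption 4.3 holds, and consider the class of mixed Markov policies. No relation among $r^1,\dots,r^N$ is required.*

*(1) (Existence of robust equilibrium) For every $\delta>0$ there is a $\delta$-RE. It can be chosen so that each player mixes finitely many policies, and each agent uses finitely many actions and reads its report through a quantizer.*

*(2) (Robust equilibrium and optimal value) If $d_*$ is a $\delta$-RE, then both*
$$\sup_{\pi^i}\inf_{\rho^i}J^i(d_*[\pi^i,\rho^i])\quad\text{and}\quad\inf_{\rho^i}\sup_{\pi^i}J^i(d_*[\pi^i,\rho^i])$$
*are within $\delta$ of $J^i(d_*)$. When $N=1$, the two are equal.*

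*(3) (Finite games) If the state space and all action spaces are finite, there is a $0$-RE. This holds for arbitrary perturbation functions, bijective or not.*

*Proof sketch.* The full proof is in Appendix A.3. We first approximate the returns, uniformly over policies, by those of a finite-horizon game with independent states and finitely many payoff-relevant labels. We choose a stable quantizer and solve the resulting finite game.

The main step is to show that an adversary gains little by leaving the grid. Returns are nonlinear in a stationary policy, and the number of policies in the other players' mixtures is not controlled. We therefore imitate the whole distribution of labels that a deviation produces. Convex duality reduces this task to a single linear test. Sampling reduces that test to a coloring whose number of colors does not depend on the grid, and stability then applies. ∎

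Part (1) is the main result. Part (2) follows quickly from it, and part (3) is a routine use of Glicksberg's theorem.

**Remark 4.8 (Scope).** Every game satisfying the assumptions of He et al. satisfies Assumption 4.3. So does the following continuous model. Take $S=\mathbb R^d$, additive perturbations of norm at most $\epsilon^i>0$, and dynamics $s_{t+1}=g(s_t,a_t)+w_t$, where the $w_t$ are i.i.d. with a Lebesgue density. The function $g$ and the bounded rewards need only be Borel in $s$ and continuous in the players' actions. The initial distribution may have a density, be discrete, or be a mixture of the two. No noise is added to the reports.

### 4.3 Robust Equilibrium in History-Dependent Policies

Assign to each player a set of agents, possibly empty, whose past actions it observes. A *pure history-dependent policy* of agent $i$ chooses $a^i_t$ as a Borel function of $b^i_1,\dots,b^i_t$ and the observed past actions. One of adversary $\tilde i$ chooses $b^i_t\in\mathcal B^i(s_t)$ as a Borel function of $s_1,\dots,s_t$ and the observed past actions. Mixed policies also depend on a private seed. They include all policies that randomize at each step and recall their own moves.

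**Theorem 4.9.** *Theorem 4.7 also holds for the class of mixed history-dependent policies, with a quantizer that may depend on the step.*

The proof is in Appendix A.4. It needs a different rounding argument, because a single report can now affect all of an agent's later behavior.

## 5 Counterexamples

Can the equilibrium hold statewise? Can the mixing be removed? Can $\delta$ be zero? Can Assumption 4.3(4) be dropped? The answer is no in each case.

**Theorem 5.1.** *Let $0<\gamma<1$. Parts (1), (3) and (4) hold for both mixed Markov and mixed history-dependent policies.*

*(1) There is a two-state game satisfying all assumptions of He et al. in which, for $\delta<1/4$, no joint policy satisfies (1) from both initial states.*

*(2) There is a finite game with one agent that has no $\delta$-RE in unmixed Markov policies for $\delta<\gamma^2/8$.*

*(3) There is a game with two agents and $S\subset\mathbb R$ that satisfies Assumption 4.3 and has no $0$-RE.*

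*(4) There is a game with three agents and compact $S\subset(\mathbb R^7,\|\cdot\|_\infty)$ that satisfies Assumption 4.3(1)–(3) and has no $\delta$-RE for some $\delta>0$.*

The proofs are in Appendix B. Part (1) contradicts the existence claim of He et al. Their argument solves a separate extensive-form game at each true state. The resulting agent strategies need not agree on a report that two states can both produce, so they need not define a policy. In the same example, the fixed point of their Bellman operator differs from the maximin value. For this reason Theorem 4.7 contains no statewise Bellman equation.

## 6 Discussion

Our theorems establish existence and do not give an efficient algorithm. The quantizers can be very large, especially in the history-dependent case. Each theorem protects against deviations within its own policy class, and optimality is measured from the initial distribution.

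Several cases remain open. Deterministic dynamics on a continuum generally violate Assumption 4.3(3). We do not treat stationary policies with a fixed memory window longer than one step. Finally, parts (2)–(4) of Theorem 5.1 let the rewards or transitions depend on the reports, as the MG-SPA model allows, and we do not determine which continuous subclasses have exact equilibria.

## 7 Conclusion

Under Assumption 4.3, general-sum MG-SPAs with continuous states and actions have robust equilibria to any prescribed accuracy, with or without memory. These equilibria come from finite games through quantizers that adversaries cannot exploit. Exact equilibria and statewise equilibria can both fail to exist under the same assumption.

# Appendix

## A Theory

Section A.1 constructs an auxiliary game, and Section A.2 proves the two propositions. Sections A.3 and A.4 prove the existence theorems. A return is an average over the deviating player's seed, so it suffices to check unmixed deviations.

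### A.1 The label game

Let $\zeta:S\to Z$ be a Borel map onto a finite set. Let $\kappa^j:A^j\to\bar A^j$ be a Borel map onto a finite subset of $A^j$ that fixes each point of that subset. The *label* of a step is
$$\ell=\big(\zeta(s),\ (\zeta(b^j),\kappa^j(a^j))_{j}\big)\ \in\ \mathcal L:=Z\times\prod_j(Z\times\bar A^j).$$

In the *label game*, the states $s_1,\dots,s_T$ are i.i.d. with law $\nu$, regardless of the moves. The players use their policies as before. Given functions $G^i:\mathcal L^T\to\mathbb R$, agent $i$ receives
$$U^i(d)=\mathbb E\,G^i(\ell_1,\dots,\ell_T),$$
and its adversary receives $-U^i(d)$. These payoffs are defined even for reports outside $\mathcal B^i(s)$.

**Lemma A.1.** *Suppose Assumption 4.3(1)–(3) holds. For every $\theta>0$, one can choose $T,\zeta,\kappa^j,G^i$ so that $|J^i(d)-U^i(d)|\le\theta$ for all $i$ and all joint policies $d$ of either class.*

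*Proof.* Write $x=(a,b)$, and identify transition laws with their densities in $L^1(\nu)$.

*Step 1: a piecewise constant model.* Fix $\eta>0$. On $S$ and on each $A^j$, fix a countable algebra of Borel sets that contains a base of the topology. Fix also a countable set of simple probability densities that is dense among all probability densities in $L^1(\nu)$.

Consider the maps $g$ on $A\times S^N$ that are constant on the cells of a product of finite partitions from these algebras. We require each value of $g$ to consist of a rational vector in $[-M,M]^N$ and one of the fixed densities. There are countably many such maps.

Let $K_g$ be the set of states $s$ for which every component of $g(x)$ is within $\eta$ of the corresponding component of $(r(s,x),p(\cdot\mid s,x))$, for all $x\in C(s)$. By uniform continuity on the compact set $C(s)$, the sets $K_g$ cover $S$. Each is $\nu$-measurable, because its complement is the projection of a Borel set.

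Hence there are finitely many disjoint Borel sets, each contained in some $K_g$, whose union $K$ has $\nu(K)\ge1-\eta$. Use the corresponding $g$ on each of them, and any one $g$ outside $K$. This defines a model $(\hat r,\hat p)$ that depends on each argument only through a finite Borel partition. It is within $\eta$ of $(r,p)$ whenever $s\in K$ and $x\in C(s)$. Its densities are bounded by some constant $C_\eta$.

*Step 2: sets of small measure are rarely visited.* Let $w_t(e)$ be the supremum of $\Pr(s_t\in E)$ in the original game, over all joint policies and all Borel $E$ with $\nu(E)\le e$. Since $\mu\ll\nu$, we have $w_1(e)\to0$ as $e\to0$. Step 1 gives
$$w_{t+1}(e)\le w_t(\eta)+\eta+C_\eta e\qquad\text{for every }\eta>0.$$
Letting $e\to0$ and then $\eta\to0$ shows by induction that $w_t(e)\to0$ for each $t$.

*Step 3: change of measure.* Choose $T\ge1$ with $M\gamma^T/(1-\gamma)\le\theta/2$. Let $\hat\mu$ be a simple probability density within $\eta$ of $d\mu/d\nu$ in $L^1(\nu)$. Run the same joint policy in both models. Couple the states maximally, and use the same moves while the histories agree.

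The probability that the plays separate or leave $K$ by step $T$ is at most
$$e_\eta=T\eta+\sum_{t\le T}w_t(\eta).$$
The expected $T$-step returns therefore differ by at most $T\eta+2MTe_\eta$. This is at most $\theta/2$ for small $\eta$.

The expected $T$-step return in the new model equals the expectation, under i.i.d. states with law $\nu$, of
$$\hat\mu(s_1)\prod_{t<T}\hat p(s_{t+1}\mid s_t,x_t)\ \sum_{t\le T}\gamma^{t-1}\hat r^i(s_t,x_t).$$
Let $\zeta$ record the cell in a common refinement of the partitions of $S$ used here. Let $\kappa^j$ select one point from each cell of the corresponding partition of $A^j$. The last expression is then a function $G^i$ of the labels. ∎

From now on, let $\Gamma\ge1$ be a bound on all $|G^i|$.

### A.2 Proofs of the two propositions

*Proof of Proposition 4.4.* Case (a) is immediate.

In case (b), let $D=\{s:\mathrm{dist}(s,E)=\epsilon^i\}$ in the ambient space, and take $s\in D$. Let $e\in E$ be a nearest point to $s$. For $0<t<\epsilon^i$, let $z$ be the point at distance $t$ from $s$ on a geodesic to $e$.

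Every point of the open ball $B(z,t)$ is at distance less than $\epsilon^i$ from $e$, so this ball misses $D$. Also $B(z,t)\subseteq B(s,2t)\subseteq B(z,4t)$. By doubling, $B(z,t)$ contains at least a fraction $C^{-2}$ of the measure of $B(s,2t)$. Thus no point of $D$ is a density point of $D$, and $\mathrm{vol}(D)=0$. ∎

*Proof of Proposition 4.6.* Choose a compact set $K\neq\emptyset$ with $\nu(S\setminus K)\le\eta/3$. Choose a finite set $D$ such that the atoms outside $D$ have total mass at most $\eta/3$. Let $K'$ be the closed $\max_i\epsilon^i$-neighborhood of $K$, which is compact. Define
$$\omega(\xi)=\max_i\ \sup_{E}\ \nu_c\{s:\epsilon^i<\mathrm{dist}(s,E)\le\epsilon^i+\xi\},$$
where $E$ ranges over the nonempty compact subsets of $K'$.

We claim that $\omega(\xi)\to0$ as $\xi\to0$. Otherwise there are an index $i$, a number $c_0>0$, and sequences $\xi_n\to0$ and $E_n$ for which the displayed sets have measure at least $c_0$. Pass to a subsequence with $E_n\to E$ in the Hausdorff metric. Then $\mathrm{dist}(\cdot,E_n)\to\mathrm{dist}(\cdot,E)$ uniformly, so
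$$\nu_c\{s:|\mathrm{dist}(s,E)-\epsilon^i|\le t\}\ge c_0\qquad\text{for all }t>0.$$
Letting $t\to0$ contradicts Assumption 4.3(4).

Choose $\xi>0$ with $m\,\omega(\xi)\le\eta/3$. Take a finite Borel partition of $S$ with three properties:

- $\zeta$ is constant on each cell;
- $K'$ and all balls $\mathcal B^i(s)$ with $s\in D$ are unions of cells;
- every cell in $K'$ has diameter at most $\xi$.

Let $\varphi$ map each cell to one of its points.

Fix $i$ and a coloring $c$ with at most $m$ colors. The inclusion $\supseteq$ in (2) always holds. If $s\in D$, then $\varphi$ maps $\mathcal B^i(s)$ into itself, so (2) holds at $s$.

Now suppose that (2) fails at some $s\in K$. Then some $b\in\mathcal B^i(s)$ has a color $j=c(\varphi(b))$ that does not occur on $F\cap\mathcal B^i(s)$. The set $E_j=\{z\in F\cap K':c(z)=j\}$ contains $\varphi(b)$ and misses $\mathcal B^i(s)$. Therefore
$$\epsilon^i<\mathrm{dist}(s,E_j)\le\epsilon^i+\xi .$$

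So (2) can fail only outside $D$, and only on $S\setminus K$ or on one of at most $m$ such shells. This Borel set has non-atomic mass at most $\eta/3+m\,\omega(\xi)$ and atomic mass at most $\eta/3$. ∎

### A.3 Proof of Theorem 4.7

#### A.3.1 Menus and finite policies

Let $\varphi$ be an $(m,\eta)$-stable quantizer with $\zeta\circ\varphi=\zeta$. Call $s$ *exceptional for $i$* if $F\cap\mathcal B^i(s)=\emptyset$. Applying stability to a constant coloring shows that these states have $\nu$-measure at most $\eta$. Define the *menu*
$$R^i(s)=\begin{cases}\{\varphi(s)\}&\text{if $s$ is exceptional for }i,\\ F\cap\mathcal B^i(s)&\text{otherwise.}\end{cases}$$
The map $\sigma(s)=(\varphi(s),R^1(s),\dots,R^N(s))$ is Borel, has finite range and determines $\zeta(s)$.

A *menu policy* of adversary $\tilde i$ always reports an element of $R^i(s)$. It is *finite* if it reads states only through $\sigma$. A policy of agent $i$ is *finite* if it reads reports only through $\varphi$ and takes actions in $\bar A^i$.

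A menu policy is infeasible at exceptional states. Its *lift* reports $s$ there in place of $\varphi(s)$, and is feasible everywhere. If agent $i$ uses a finite policy, lifting its adversary's policy changes no label.

#### A.3.2 Rounding a Markov adversary

**Lemma A.2.** *Let $k\ge1$ be an integer, and let $\varphi$ be $\big((2k)^{k^2},1/k\big)$-stable. Let $\alpha,\beta$ be independent random variables with finite ranges. Let $X_\alpha:F\to[0,1]$ and $Y_\beta:S\to[0,1]$ be Borel functions. For a kernel $\rho$, put*
$$P_\rho(\alpha,\beta)=\iint X_\alpha(\varphi(b))\,Y_\beta(s)\,\rho(db\mid s)\,\nu(ds).$$
*Then for every Markov policy $\rho$ of adversary $\tilde i$, there is a Markov menu policy $\rho'$ with $\mathbb E(P_{\rho'}-P_\rho)^2\le6/k$.*

*Proof.* As $\rho'$ ranges over the Markov menu policies, the functions $P_{\rho'}-P_\rho$ form a convex set $W$ in the finite-dimensional space $L^2$ of functions of $(\alpha,\beta)$. Let $g$ be the point of least norm in the closure of $W$. Then $|g|\le1$, and $\|g\|^2\le\langle g,w\rangle$ for all $w\in W$. It suffices to prove that $\|g\|^2\le5/k$.

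For $z\in F$, let
$$Q(s,z)=\mathbb E\big[g(\alpha,\beta)X_\alpha(z)Y_\beta(s)\big]\in[-1,1].$$
Use the menu policy that reports the first minimizer of $Q(s,\cdot)$ on $R^i(s)$, in a fixed ordering of $F$. This gives
$$\|g\|^2\le\iint\Big[\min_{z\in R^i(s)}Q(s,z)-Q(s,\varphi(b))\Big]\rho(db\mid s)\,\nu(ds). \tag{3}$$

Draw $n=k^2$ independent copies $\beta_1,\dots,\beta_n$ of $\beta$, and set
$$e(s)=\mathbb E_\alpha\Big|\frac1n\sum_{l=1}^n g(\alpha,\beta_l)Y_{\beta_l}(s)-\mathbb E_\beta\big[g(\alpha,\beta)Y_\beta(s)\big]\Big|.$$
For fixed $(s,\alpha)$, the sample average has variance at most $1/n$. We can therefore fix a sample with $\int e\,d\nu\le1/k$.

Put $h_l(z)=\mathbb E_\alpha[g(\alpha,\beta_l)X_\alpha(z)]\in[-1,1]$. Since $\alpha$ and $\beta$ are independent and $|X_\alpha|\le1$,
$$\Big|Q(s,z)-\frac1n\sum_lY_{\beta_l}(s)h_l(z)\Big|\le e(s)\qquad\text{for all }z\in F.$$

Divide $[-1,1]$ into $2k$ intervals of length $1/k$. Color $z$ by the intervals that contain $h_1(z),\dots,h_n(z)$. This uses at most $(2k)^{k^2}$ colors, and points $z,z'$ of the same color satisfy
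$$|Q(s,z)-Q(s,z')|\le2e(s)+1/k .$$

By stability, outside a set of states of measure at most $1/k$, each $b\in\mathcal B^i(s)$ has a menu point with the color of $\varphi(b)$. There the integrand in (3) is at most $2e(s)+1/k$. Elsewhere it is at most $2$. Hence $\|g\|^2\le2/k+1/k+2/k=5/k$. ∎

#### A.3.3 Part (1): existence of robust equilibrium

*Proof.* Apply Lemma A.1 with $\theta=\delta/4$. Choose $k$ such that
$$\Gamma T|\mathcal L|\sqrt{6/k}\le\theta,$$
which also gives $2\Gamma T/k\le\theta$. By Proposition 4.6, take a quantizer $\varphi$ as in Lemma A.2 with $\zeta\circ\varphi=\zeta$.

*The joint policy.* The finite Markov policies of each player form a finite product of simplices, and each $U^i$ is continuous on the product of these sets. For each player, choose a finite net so fine that replacing its policy by a nearest net point changes every $U^i$ by at most $\theta$, whatever finite policies the others use.

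Apply Nash's theorem to the $2N$-player label game restricted to these nets. It gives a mixed joint policy $\bar d$ from which no player gains more than $\theta$ by switching to any finite Markov policy. Let $d_*$ be obtained by lifting the adversaries' policies. Then $U^i(d_*)=U^i(\bar d)$.

*Deviations by agent $i$.* Let $\pi$ be any Markov policy. Let $\bar\pi$ draw $a\sim\pi(\cdot\mid\varphi(b))$ and play $\kappa^i(a)$. This is a finite policy. The plays of $d_*[\pi]$ and $\bar d[\bar\pi]$ in the label game can be coupled to have the same labels unless a state exceptional for $i$ occurs. That event has probability at most $T/k$. Thus
$$U^i(d_*[\pi])\le U^i(\bar d[\bar\pi])+2\Gamma T/k\le U^i(d_*)+2\theta .$$

*Deviations by adversary $\tilde i$.* Let $\rho$ be any Markov policy. All agents use finite policies, so $U^i(d_*[\rho])=U^i(\bar d[\rho])$. Given the seeds of the other players, the labels under $\bar d[\rho]$ are i.i.d.

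Split a label as $(u,v)$, where $u=(\zeta(b^i),a^i)$ and $v$ contains the other coordinates. Let $\alpha$ consist of agent $i$'s seed and an independent uniformly chosen value of $u$. Let $\beta$ consist of the seeds of all other agent–adversary pairs and an independent uniformly chosen value of $v$. Then $\alpha$ and $\beta$ are independent.

Let $X_\alpha(z)$ be the probability of $u$ when agent $i$ receives the report $z$. Let $Y_\beta(s)$ be the probability of $v$ at state $s$. Different pairs move independently given $s$ and the seeds. So $P_\rho(\alpha,\beta)$ is exactly the probability of the label $(u,v)$ given the seeds.

Take $\rho'$ from Lemma A.2. Averaged over the seeds, the $\ell_1$ distance between the one-step label distributions under $\rho$ and $\rho'$ is
$$|\mathcal L|\ \mathbb E|P_\rho-P_{\rho'}|\le|\mathcal L|\sqrt{6/k}.$$
Passing to $T$-fold products multiplies this bound by at most $T$. Hence $|U^i(\bar d[\rho])-U^i(\bar d[\rho'])|\le\theta$.

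Both $Y_\beta(s)$ and $R^i(s)$ depend only on $\sigma(s)$. Average $\rho'(\cdot\mid s)$ with respect to $\nu$ over each level set of $\sigma$, and choose any menu point on the null level sets. The result is a finite policy with the same $P_{\rho'}$, and therefore the same payoff. It follows that $U^i(\bar d[\rho'])\ge U^i(\bar d)-\theta$, so
$$U^i(d_*[\rho])\ge U^i(d_*)-2\theta .$$

No player gains more than $2\theta$ in the label game. By Lemma A.1, no player gains more than $4\theta=\delta$ in the original game. ∎

#### A.3.4 Parts (2) and (3)

*Proof.* For part (2), inequality (1) gives
$$J^i(d_*)-\delta\le\sup_{\pi^i}\inf_{\rho^i}J^i(d_*[\pi^i,\rho^i])\le\inf_{\rho^i}\sup_{\pi^i}J^i(d_*[\pi^i,\rho^i])\le J^i(d_*)+\delta .$$
When $N=1$, the two middle terms do not depend on $d_*$, and part (1) allows $\delta\to0$.

For part (3), each player's Markov policies form a finite product of simplices. For any perturbation functions, $J^i$ is a uniform limit of polynomials on the product of these sets, so it is continuous. Glicksberg's theorem gives a mixed equilibrium. ∎

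### A.4 Proof of Theorem 4.9

*Proof.* Part (2) follows from part (1) as before. For part (3), the pure policies of a player form a countable product of finite sets. Discounting makes each $J^i$ continuous in the product topology, so Glicksberg's theorem applies. It remains to prove part (1).

*The quantizers.* Apply Lemma A.1 with $\theta=\delta/3$. Let $\bar A=\prod_j\bar A^j$ and $n=|\bar A|^T$. Choose an integer $k$ with $\Gamma n(1+2T)/k\le\theta$, and put $m_T=|Z|^Tk^n$.

For $t=T,T-1,\dots,1$, choose an $(m_t,1/k)$-stable quantizer $\varphi_t$ with range $F_t$ and $\zeta\circ\varphi_t=\zeta$, and then put $m_{t-1}=m_t^{|F_t|}$. Define $R^i_t$, $\sigma_t$, menu policies and lifts from $\varphi_t$ as in Section A.3.1. Finite policies are now also required to read agent $j$'s past actions only through $\kappa^j$.

*The joint policy.* Each player has finitely many pure finite policies for the first $T$ steps. Let $\bar d$ be a mixed Nash equilibrium of the label game restricted to them, and let $d_*$ be its lift. After step $T$, the agents play fixed actions and the adversaries report the true state. Again $U^i(d_*)=U^i(\bar d)$.

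*Deviations by agent $i$.* Let $\pi$ be a pure policy. Define a finite policy that simulates $\pi$ and plays $\kappa^i$ of its output. The simulation uses the reports $\varphi_t(b^i_t)$, the rounded observed actions of the other agents, and its own simulated past actions.

The other players read agent $i$'s actions only through $\kappa^i$. So $\pi$ against $d_*$ and the new policy against $\bar d$ produce the same labels unless a state exceptional for $i$ occurs. The gain from $\pi$ is therefore at most $2\Gamma T/k\le\theta$.

*Deviations by adversary $\tilde i$.* Let $\rho$ be a pure policy. As before, $U^i(d_*[\rho])=U^i(\bar d[\rho])$.

For $\mathbf z\in F_1\times\dots\times F_T$ and $\mathbf a\in\bar A^T$, let $\Lambda(\mathbf z,\mathbf a)$ be the probability that agent $i$ draws a policy which, at every step $t\le T$, plays $a^i_t$ after the reports $z_1,\dots,z_t$ and the actions $a_1,\dots,a_{t-1}$. Let $\mathbf b(\mathbf s,\mathbf a)$ be the sequence of reports made by $\rho$ along the states $\mathbf s$ and the actions $\mathbf a$. Write $\varphi(\mathbf b)=(\varphi_t(b_t))_t$ and $\zeta(\mathbf b)=(\zeta(b_t))_t$.

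The seeds are independent, and only agent $i$ sees these reports. Hence
$$U^i(\bar d[\rho])=\sum_{\mathbf a\in\bar A^T}\int\Lambda\big(\varphi(\mathbf b(\mathbf s,\mathbf a)),\mathbf a\big)\ H\big(\mathbf s,\mathbf a,\zeta(\mathbf b(\mathbf s,\mathbf a))\big)\ \nu^{\otimes T}(d\mathbf s). \tag{4}$$
Here $H$ is the expectation, over the seeds of the other pairs, of $G^i$ times the indicator that their agents follow $\mathbf a$. The function $H$ does not depend on $\rho$, and $|H|\le\Gamma$.

Divide $[0,1]$ into $k$ intervals of length $1/k$. Let $c(\mathbf z)$ record $\zeta(\mathbf z)$ and, for each $\mathbf a$, the interval containing $\Lambda(\mathbf z,\mathbf a)$. Then $c$ takes at most $m_T$ values.

We define a pure menu policy $\rho'$ recursively. Suppose it has reported $z_1,\dots,z_{t-1}$. Color each $z\in F_t$ by the function
$$c(z_1,\dots,z_{t-1},z,\,\cdot\,)\quad\text{on }F_{t+1}\times\dots\times F_T .$$
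There are at most $m_t$ such colors. Compute the report $b_t$ that $\rho$ would make at the current history. Report the first $z_t\in R^i_t(s_t)$ that has the color of $\varphi_t(b_t)$. If there is none, report the first menu point and call the step a *failure*.

Fix $\mathbf a$. The coloring at step $t$ then depends only on $s_1,\dots,s_{t-1}$. By stability and the independence of the states, the $\nu^{\otimes T}$-probability of any failure is at most $T/k$. If there is no failure, then for every $t$,
$$c\big(z_1,\dots,z_t,\varphi_{t+1}(b_{t+1}),\dots,\varphi_T(b_T)\big)=c\big(z_1,\dots,z_{t-1},\varphi_t(b_t),\dots,\varphi_T(b_T)\big).$$
Chaining these equalities gives $c(\mathbf z)=c(\varphi(\mathbf b))$. The integrands in (4) for $\rho$ and $\rho'$ then differ by at most $\Gamma/k$. Summing over $\mathbf a$, we obtain
$$|U^i(\bar d[\rho])-U^i(\bar d[\rho'])|\le\Gamma n(1+2T)/k\le\theta .$$

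Finally, $\rho'$ has the same payoff as a mixture of finite policies. To see this, draw independently, for each $t$ and each value $v$ of $\sigma_t$, a state $\hat s_t(v)\sim\nu(\cdot\mid\sigma_t=v)$. On a null level set, use any of its points. Run $\rho'$ on the states $\hat s_t(\sigma_t(s_t))$ and the rounded actions. For each draw, this is a finite policy.

The sequence $(\sigma_t(s_t),\hat s_t(\sigma_t(s_t)))_t$ has the same law as $(\sigma_t(s_t),s_t)_t$. Everything else in the label game under $\bar d$ reads the states only through $\sigma_t$, so the payoff is unchanged. Hence $U^i(\bar d[\rho'])\ge U^i(\bar d)$.

No player gains more than $\theta$ in the label game. By Lemma A.1, no player gains more than $3\theta=\delta$ in the original game. ∎

## B Proof of Theorem 5.1

### B.1 The statewise condition

Let $N=1$, $S=A=\{0,1\}$, $\epsilon^1=1$ and $r(s,a,b)=\mathbf 1\{a=s\}$. Each next state is uniform, independently of the past. In the notation of He et al., the perturbation function is $f(s,b)=s+b\bmod2$, which is bijective in $b$. Put $c=\gamma/(2(1-\gamma))$.

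Suppose that $d_*$ satisfies (1) from both initial states, and let $v(s)$ be its return from $s$. From initial state $s$, the agent earns $1+c$ by always playing $s$. If the adversary always reports $0$, the agent's policy earns $x_s+c$, where $x_s$ is the probability that its first action is $s$ after that report. Therefore
$$1+c-\delta\le v(s)\le x_s+c+\delta\qquad(s=0,1).$$
Since $x_0+x_1=1$, we get $\delta\ge1/4$.

The same two deviations show that the maximin value from either state is $1+c$. The Bellman operator of He et al. is $(Lv)(s)=1+\gamma(v(0)+v(1))/2$ in this game. Its fixed point is $1/(1-\gamma)>1+c$. ∎

### B.2 Unmixed Markov policies

This example uses absent-mindedness in the sense of Piccione and Rubinstein (1997). Let $N=1$ and $A=\{0,1\}$. The states are an initial state $o$, states $(j,1)$ and $(j,2)$ for $j\in\{0,1\}$, and an absorbing state $\dagger$. All distinct states are at distance $1$, and $\epsilon^1=1$.

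From $o$, play moves to $(1,1)$ if the report is $o$, and to $(0,1)$ otherwise. From $(j,1)$, it moves to $(j,2)$ if $a=j$, and to $\dagger$ otherwise. From $(j,2)$, it moves to $\dagger$. The reward is $1$ for action $j$ at $(j,2)$, and $0$ in all other cases.

Against any adversary, one of the two constant agent policies earns at least $\gamma^2/2$. Against an unmixed Markov policy $\pi$, the adversary can select a branch $j$ with $\pi(j\mid\dagger)\le1/2$ and then always report $\dagger$. The return is then at most $\gamma^2/4$. Thus (1) requires $2\delta\ge\gamma^2/4$. ∎

### B.3 Exact equilibria

The example uses the fact, familiar from signaling games (Manelli, 1996), that the information carried by a shrinking signal can vanish in the limit.

Let $S=[-1,1]\cup\{10\}$ and $\epsilon^1=\epsilon^2=2$, and let $\mu$ be uniform on $[-1,1]$. Every transition leads to the state $10$, where all rewards are zero. Agent 1 chooses $a\in[-1,1]$, and agent 2 chooses $\lambda\in[0,1]$. Write $b=b^1$ and $W=(a-s)^2/4\in[0,1]$. For $s\in[-1,1]$, let
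$$r^1=(b-\lambda s)^2-\tfrac12\lambda^2(a-s)^2,\qquad r^2=-(\lambda-W)^2 .$$
Assumption 4.3 holds by Proposition 4.4(b), with $\nu$ the average of $\mu$ and the point mass at $10$.

Suppose that a $0$-RE exists, and let $\bar w=\mathbb EW$ under it. Agent 2 can obtain $-\operatorname{Var}W$ by playing $\bar w$. Its adversary can draw a report from the equilibrium marginal distribution of $b^2$, independently of $s$. This preserves the law of $\lambda$ and makes $\lambda$ independent of $W$. Hence
$$-\operatorname{Var}W\le J^2\le-\operatorname{Var}W-\mathbb E(\lambda-\bar w)^2,$$
so $\lambda=\bar w$ almost surely.

If $\lambda=0$, then $r^1=b^2$, so adversary $\tilde1$ reports $0$ almost surely. Then $a$ is independent of $s$, and $\bar w\ge\operatorname{Var}(s)/4>0$. This is a contradiction.

If $\lambda>0$, the deviation $b=\lambda s$ shows that $J^1\le0$. Agent 1 can deviate to the projection of $b/\lambda$ onto $[-1,1]$, which satisfies $\lambda|a-s|\le|b-\lambda s|$. This shows that $J^1\ge\frac12\mathbb E(b-\lambda s)^2$. So $b=\lambda s$ almost surely and $J^1=0$. But substituting $b=\lambda s$ into $r^1$ gives $J^1=-2\lambda^2\bar w<0$, again a contradiction. ∎

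### B.4 The geometric assumption

We use Theorem 1 of Simon and Tomkowicz (2018). After rescaling payoffs and identifying their signal space with the Cantor set $X\subset[0,1]$, it provides a three-player Bayesian game with:

- a common prior on $\Omega=\{0,1\}\times X$;
- continuous signals $g_1,g_2,g_3:\Omega\to X$, with $g_3(k,x)=x$;
- Borel payoffs $u^i:\Omega\times\{0,1\}^3\to[-1,1]$.

There is a $\delta_0>0$ such that, at every profile of Borel strategies $X\to\Delta(\{0,1\})$, some player can raise its expected payoff by more than $\delta_0$.

Embed $\omega=(k,x)$ in $\mathbb R^7$ by the continuous injection
$$s(\omega)=\big(g_1(\omega),-g_1(\omega),\,g_2(\omega),-g_2(\omega),\,g_3(\omega),-g_3(\omega),\,k\big).$$
For $y\in X$, let $e_i(y)$ have the entries $3+y$ and $3-y$ in coordinates $2i-1$ and $2i$, and zeros elsewhere. Put $O_i=e_i(X)$ and $\dagger=(10,\dots,10)$. Let $S$ be the union of the disjoint compact sets $s(\Omega)$, $O_1$, $O_2$, $O_3$ and $\{\dagger\}$. Take every $\epsilon^i=3$. Since
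$$\|e_i(y)-s(\omega)\|_\infty=3+|y-g_i(\omega)|,$$
the only report in $O_i$ that is feasible at $s(\omega)$ is $e_i(g_i(\omega))$.

Let $\mu$ be the image of the prior, and let all transitions lead to $\dagger$. Set
$$r^i(s(\omega),a,b)=u^i(\omega,a)+3\cdot\mathbf 1\{b^i\notin O_i\},$$
with zero rewards at all other states. Each $O_i$ is open and closed in $S$, so Assumption 4.3(1)–(3) holds.

Consider a $\delta$-RE. By always reporting $e_i(g_i(\omega))$, adversary $\tilde i$ lowers $J^i$ by at least $\Pr(b^i_1\notin O_i)$. This probability is therefore at most $\delta$.

It follows that, for any agent policies, replacing all three reports by $e_i(g_i(\omega))$ changes each $\mathbb Eu^i$ by at most $6\delta$. The agents' actions do not affect the indicator term. So the first-step behavior of the agents on $O_1,O_2,O_3$ defines a $13\delta$-equilibrium of the Bayesian game. This is impossible when $13\delta\le\delta_0$. ∎
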